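# An eight-sector exponent for five-point diffusion schemes: sharp to all orders at small contrast, but never exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the difference quotients of a solution of a planar five-point diffusion scheme can grow as $h\to0$, when only the $l_2$ norm of the source and the bounds of the diffusivity are known. Let $\kappa>1$ be the ratio of these bounds, and write the worst power of $h$ as $h^{\alpha-1}$. For the midpoint scheme, that is, for arbitrary edge conductances, $\alpha$ lies strictly between the two classical exponents of Piccinini and Spagnolo. We find an explicit function $\alpha_1(\kappa)$ such that $\alpha<\alpha_1$ for every $\kappa>1$, while $-\log(\alpha_1-\alpha)$ has exact order $1/(\kappa-1)$ as $\kappa\to1$. For the nodal scheme of the lagged diffusivity method, the worst growth is slower and is determined up to a constant factor.

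**Key Words:** Five-point schemes, rough coefficients, Hölder exponent, laminates, lagged diffusivity.

**AMS Classification:** 65N06, 35B65, 39A12, 35B27

## 1 Introduction

Let $A(\mathbf u)\mathbf u+\mathbf G(\mathbf u)=\mathbf s$ be a five-point discretization of $-\operatorname{div}(\sigma\nabla u)+g=s$ on the unit square. Galligani [8] proves convergence of the lagged diffusivity iteration under the condition $\Lambda^2\beta^2<2c\,\sigma_{\min}$ (see [12] for an extension). Here $\Lambda$ is the Lipschitz constant of $\sigma$ in $u$, $c$ is the monotonicity constant of $g$, and $\beta$ bounds the difference quotients.

Property (II) of [8] takes $\beta$ to depend on the $l_2$ norm of the source but not on $h$. It is supported by a one-dimensional estimate from [10], which uses only the bounds of $\sigma$. In the plane, the checkerboard singularity [9] rules out such an estimate.

We ask how fast $\beta$ can grow, and whether the answer depends on where $\sigma$ is sampled. The second question comes from a peculiarity of the scheme in [8]: one nodal value of $\sigma$ serves both a horizontal and a vertical edge.

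For differential equations with contrast $\kappa$, Piccinini and Spagnolo [13] found the best Hölder exponents. They are $\kappa^{-1/2}$ for symmetric matrix coefficients and $\frac4\pi\arctan\kappa^{-1/2}$ for scalar ones. Ricciardi [15] obtained refinements that depend on the behaviour of the coefficients on circles. On lattices, De Giorgi–Moser theory gives a positive but unspecified exponent [6]. Braides and Francfort [4] showed that resistor lattices have more effective tensors than mixtures of scalar conductors.

We show that the nodal scheme has the scalar exponent, and that the midpoint scheme has neither classical exponent. We determine the complete expansion of the midpoint exponent at $\kappa=1$ and prove that an exponentially small term remains. Its exact value at fixed $\kappa$ is not determined here.

## 2 Statement of the problem

Let $h=1/(N+1)$. Grid functions on the unit square vanish at the boundary nodes. We write $\Delta_x,\Delta_y$ for forward and $\nabla_x,\nabla_y$ for backward difference quotients, and $\nabla_h=(\nabla_x,\nabla_y)$. The inner product $\langle u,v\rangle=h^2\sum u_{ij}v_{ij}$ has norm $\|\cdot\|_h$.

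Put
$$\kappa=\frac{\sigma_{\max}}{\sigma_{\min}}>1,\qquad K=\sqrt\kappa,\qquad k=\frac{K-1}{K+1}.$$
After multiplication by a constant, the diffusion operator is
$$A_hu=-\Delta_x(a\nabla_xu)-\Delta_y(b\nabla_yu),\qquad K^{-1}\le a_{ij},b_{ij}\le K. \tag{1}$$

- In the **nodal scheme** of [8], $a_{ij}=b_{ij}$ is the value of $\sigma$ at $(x_i,y_j)$.
- In the **midpoint scheme**, $a_{ij}$ and $b_{ij}$ are the values at $(x_i-h/2,y_j)$ and $(x_i,y_j-h/2)$. For each $h$, every pair of arrays allowed in (1) occurs.

For each scheme, define
$$\beta(h)=\sup\frac{\|\nabla_hu\|_\infty}{\|A_hu\|_h}, \tag{2}$$
where the supremum is over $u\ne0$ and over all its coefficients, which may depend on $h$. Call these quantities $\beta_{\rm nod}$ and $\beta_{\rm mid}$, and set
$$\alpha=\alpha(\kappa)=\sup\{\lambda:\ \beta_{\rm mid}(h)=O(h^{\lambda-1})\}.$$

With $m_\pm=(K\pm K^{-1})/2$ and $\nu_0=\sqrt2/\pi+\sqrt2/4=0.8037\ldots$, define
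$$\alpha_0=\frac4\pi\arctan\frac1K,\qquad \alpha_1=\frac{\pi-4\arcsin(k/\sqrt2)}{\pi+4\arcsin(k/\sqrt2)},\qquad \alpha_2=\frac{m_++m_-/\sqrt2}{(m_++\nu_0m_-)^2}. \tag{3}$$

**Theorem 1.** For every $\kappa>1$,
$$\kappa^{-1/2}<\alpha_2\le\alpha<\alpha_1<\alpha_0. \tag{4}$$
There are absolute constants $c,C,k_0>0$ such that
$$e^{-C/k}\le\alpha_1-\alpha\le e^{-c/k},\qquad 0<k\le k_0. \tag{5}$$

Thus $\alpha$ and $\alpha_1$ have the same expansion $1-\frac{4\sqrt2}{\pi}k+\frac{16}{\pi^2}k^2+\cdots$ to every order, and $\alpha$ has no analytic extension to $\kappa=1$.

**Theorem 2.** For every $\kappa>1$ there are $c,C>0$ such that, for all small $h$,
$$c\,h^{\alpha_0-1}\le\beta_{\rm nod}(h)\le C\,h^{\alpha_0-1}.$$

Section 3 gives the bounds for $\beta$ that hold at every contrast. Section 4 gives the examples, and Section 5 proves the right inequality in (5).

From now on $c,C$ denote positive constants, which may depend on $K$ unless stated otherwise. The continuous gradient is $\partial$. We put $\partial^\perp=(\partial_y,-\partial_x)$ and $\Delta^\perp=(\Delta_y,-\Delta_x)$.

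## 3 Decay of the energy

We work on $\mathbb Z^2$, writing $\mathcal L$ for the operator (1) with $h=1$, $\nabla$ for the backward gradient, and $A=\operatorname{diag}(a,b)$. Set
$$Q_r=\{z\in\mathbb Z^2:|z|_\infty\le r\},\qquad e=\nabla u\cdot A\nabla u,\qquad I(r)=\sum_{Q_r}e.$$
We seek estimates of the form
$$\mathcal Lu=0\text{ on }Q_R\quad\Longrightarrow\quad I(r)\le C(r/R)^{2\lambda}I(R),\quad 1\le r\le R. \tag{6}$$
Fix a smooth nonincreasing $\zeta$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\zeta_t(z)=\zeta(|z|/t)$.

As in [13], the starting point is an inequality of Wirtinger type.

**Lemma 1.** Let $X,Y,p,q$ be measurable $2\pi$-periodic functions, bounded between positive constants. Suppose that
$$X(\theta)\cos^2\phi+Y(\theta)\sin^2\phi\le p(\theta)q(\phi)\quad\text{for all }\theta,\phi.$$
If $0<\lambda\le\int_0^{2\pi}q^{-1}\big/\int_0^{2\pi}p$, then all periodic $U,V\in H^1$ satisfy
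$$2\lambda\int_0^{2\pi}UV'\le\int_0^{2\pi}\Big(\frac{V'^2}{X}+\frac{U'^2}{Y}\Big).$$

**Proof.** By compactness, the right side has a minimum $\mu>0$ under the constraint $2\int UV'=1$. After constants are added to a minimizer, its Euler equations are $V'=\mu XU$ and $U'=-\mu YV$. Hence $U+iV$ never vanishes, and its argument $\phi$ satisfies
$$0<\phi'=\mu(X\cos^2\phi+Y\sin^2\phi)\le\mu\,p(\theta)q(\phi).$$
The argument gains at least $2\pi$ in a period. Dividing by $q(\phi)$ and integrating gives $\mu\ge\lambda$. ♯

**Lemma 2.** Estimate (6) holds with $\lambda=\alpha_2$. It holds with $\lambda=\alpha_0$, and with $C$ depending also on $C_0$, if every $m\times n$ rectangle of nodes $W\subset Q_R$ satisfies
$$\Big|\sum_W(a-b)\Big|\le C_0(m+n). \tag{7}$$

**Proof.** Since $\mathcal Lu=0$, there is a stream function $v$ with $\Delta^\perp v=A\nabla u$. Let $t_0\le t\le R/10$, with $t_0$ large, and put $L=\lfloor\sqrt t\rfloor$.

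*Averaging.* Extend $u,v$ as constants on the unit cells centred at the nodes. Let $U(\xi),V(\xi)$ be their means over the square of side $L$ centred at $\xi\in\mathbb R^2$. Let $W(\xi)$ consist of the nodes with $|z-\xi|_\infty\le L/2+1$. Then
$$\partial_xU(\xi)=L^{-2}\sum_{z\in W(\xi)}\omega(\xi,z)\nabla_xu(z).$$
Here $0\le\omega\le1$, $\int\omega\,d\xi=L^2$, and $\omega=1$ at all but $O(L)$ nodes of $W(\xi)$. Formulas of the same kind express $\partial_yU$, $\partial_yV$ and $-\partial_xV$ through $\nabla_yu$, $a\nabla_xu$ and $b\nabla_yu$.

Write $\xi=r(\cos\theta,\sin\theta)=r(n_1,n_2)$ and $\tau=(-n_2,n_1)$. Let $X,Y,\bar e$ be the means over $W(\xi)$ of
$$an_1^2+bn_2^2,\qquad n_2^2/a+n_1^2/b,\qquad e.$$
For real $\mu,\nu$ we have
$$\frac{(\mu an_1-\nu n_2)^2}{a}+\frac{(\mu bn_2+\nu n_1)^2}{b}=\mu^2(an_1^2+bn_2^2)+\nu^2\Big(\frac{n_2^2}a+\frac{n_1^2}b\Big).$$
Inserting the weights changes the mean of this expression by $O((\mu^2+\nu^2)/L)$. Thus the Cauchy–Schwarz inequality gives
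$$(\mu\partial_\tau V+\nu\partial_\tau U)^2\le(1+C/L)(\mu^2X+\nu^2Y)\bar e.$$
Optimizing in $\mu,\nu$, we obtain
$$(\partial_\tau V)^2/X+(\partial_\tau U)^2/Y\le(1+C/L)\bar e. \tag{8}$$

*The inequality on circles.* Put $P(\phi)=m_++m_-|\cos2\phi|$. The quantity $X\cos^2\phi+Y\sin^2\phi$ is a mean of values of a convex function of $(a,b)$. Checking the four corners of $[K^{-1},K]^2$ bounds it by
$$\max\{P(\theta),P(\phi)\}\le P_T(\theta)P_T(\phi)/T,\qquad P_T=\max(P,T).$$
Choose $T=m_++m_-/\sqrt2$. The mean of $P_T$ is $m_++\nu_0m_-$. By Jensen's inequality, Lemma 1 applies with $\lambda=\alpha_2$.

Under (7) we have $X+Y\le K+K^{-1}+C/L$, as well as $X,Y\le K$. Therefore
$$X\cos^2\phi+Y\sin^2\phi\le(1+C/L)P(\phi),$$
and the mean of $1/P$ is $\alpha_0$. In either case, with the respective $\lambda$, Lemma 1, (8) and Stokes' formula give
$$2\lambda\int_{|\xi|<r}\partial U\cdot\partial^\perp V\le(1+C/L)\,r\int_{|\xi|=r}\bar e,\qquad t\le r\le 2t.$$
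Multiply by $-\frac{d}{dr}\zeta(r/t)$ and integrate. With $J(t)=\sum\zeta_te$, the result is
$$2\lambda\int\zeta_t\,\partial U\cdot\partial^\perp V\le tJ'(t)+C(1/L+L/t)I(3t). \tag{9}$$

*Return to the lattice.* Subtract from $u$ its mean on $Q_{3t}$. The integral in (9) equals $-\int U\,\partial\zeta_t\cdot\partial^\perp V$. Testing $\mathcal Lu=0$ with $\zeta_tu$ gives
$$J(t)=-\sum_{i,j}\big[u_{i-1,j}\,(a\nabla_xu\,\nabla_x\zeta_t)_{ij}+u_{i,j-1}\,(b\nabla_yu\,\nabla_y\zeta_t)_{ij}\big].$$
In the difference of the two expressions, $a\nabla_xu$ at $z=(i,j)$ is multiplied by an average, over $|\xi-z|\le CL$, of
$$U(\xi)\partial_x\zeta_t(\xi)-u_{i-1,j}\nabla_x\zeta_t(z).$$
A translation by $O(L)$ changes $u$ by at most $CL\,I(3t)^{1/2}$ in $l_2$ on the relevant region. Also $\|u\|_{l_2(Q_{3t})}\le Ct\,I(3t)^{1/2}$ and $|\partial^j\zeta_t|\le Ct^{-j}$. Hence the multiplier has $l_2$ norm at most $C(L/t)I(3t)^{1/2}$. The $y$ terms are treated in the same way. Since $I(3t)\le J(5t)$, (9) becomes
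$$tJ'(t)\ge2\lambda J(t)-Ct^{-1/2}J(5t).$$

For $f(t)=t^{-2\lambda}J(t)$ this says $f'(t)\ge-Ct^{-3/2}f(5t)$. On $[R/10,R/2]$ we have $f\le CR^{-2\lambda}I(R)$. Consequently
$$\max_{[t_0,R/2]}f\le CR^{-2\lambda}I(R)+Ct_0^{-1/2}\max_{[t_0,R/2]}f.$$
For large $t_0$ the last term is absorbed. Since $I(r)\le J(2r)$, this proves (6) for $t_0\le r\le R/4$. The remaining cases follow from the monotonicity of $I$. ♯

**Lemma 3.** If (6) holds for some $\lambda\in(0,1)$, uniformly over all coefficients, then $\beta_{\rm mid}(h)\le Ch^{\lambda-1}$. Moreover, $\beta_{\rm nod}(h)\le Ch^{\alpha_0-1}$.

**Proof.** Rescale to unit mesh. Extend $u$ by odd reflections in the sides of the square and the edge conductances by even reflections. Give conductance $1$ to edges on the mirror lines. Then $\mathcal Lu$ also extends oddly.

Place the origin at any node. The mirror lines cut a rectangle in $Q_N$ into a bounded number of pieces. For the nodal scheme, $\sum a$ and $\sum b$ on a piece differ only by boundary terms, so (7) holds.

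Let $2^n\le N<2^{n+1}$ and $F=\|\mathcal Lu\|_{l_2(Q_N)}$. For $0\le j\le n$, let $w_j$ solve $\mathcal Lw_j=\mathcal Lu$ on $Q_{2^j}$ and vanish outside. Poincaré's inequality gives $\|\nabla w_j\|_{l_2}\le C2^jF$. In the decomposition
$$u=w_0+\sum_{j<n}(w_{j+1}-w_j)+(u-w_n),$$
apply (6) with $r=1$ to each term in parentheses. This yields
$$|\nabla u(0)|\le CN^{1-\lambda}F+CN^{-\lambda}\|\nabla u\|_{l_2(Q_N)}.$$
In the original units,
$$\|\nabla_hu\|_\infty\le Ch^{\lambda-1}\big(\|A_hu\|_h+\|\nabla_hu\|_h\big).$$
Finally, $\|\nabla_hu\|_h\le C\|A_hu\|_h$. ♯

We have proved $\alpha\ge\alpha_2$. The inequality $\alpha_2>1/K$ follows from $K=m_++m_-$, $2\nu_0<1+1/\sqrt2$ and $\nu_0^2<1/\sqrt2$.

## 4 Conical coefficients

A *conical field* $B$ is a field of symmetric positive definite matrices that is constant on each of finitely many sectors at the origin. We also require it to be invariant, as a tensor field, under reflection in the lines $y=\pm x$.

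Let $B_{r\theta},B_{\theta\theta}$ be polar components, let $d=\sqrt{\det B}$, and define
$$\log\varrho=\log r-\int_{\pi/4}^\theta\frac{B_{r\theta}}{B_{\theta\theta}},\qquad \vartheta=\int_{\pi/4}^\theta\frac{d}{B_{\theta\theta}}.$$
By symmetry, $\varrho$ is single valued. Completing a square shows that, in the variables $(\log\varrho,\vartheta)$, the Dirichlet form of $B$ is that of the scalar coefficient $d$. Thus both $\varrho^{\lambda}\Theta(\vartheta)$ and $\varrho^{-\lambda}\Theta(\vartheta)$ solve $\operatorname{div}(B\partial w)=0$ off the origin when
$$(d\,\Theta')'+\lambda^2d\,\Theta=0.$$

The angle $\phi=\arg(\Theta-i\,d\,\Theta'/\lambda)$ satisfies
$$\frac{\mathrm d\phi}{\mathrm d\theta}=\lambda H(B;\theta,\phi),\qquad H=\frac{\det B\,\cos^2\phi+\sin^2\phi}{B_{\theta\theta}}. \tag{10}$$
We call $\lambda$ an *exponent* of $B$ if the solution with $\phi(\pi/4)=0$ has $\phi(3\pi/4)=\pi/2$. In that case $\Theta$ extends to the circle, evenly across $y=x$ and oddly across $y=-x$. We normalize it by $\Theta=1$ at $\theta=\pi/4$.

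The same completion of a square gives
$$H=E\cdot BE,\quad\text{where }E\text{ is determined by}\quad E\cdot e_r=\cos\phi,\quad BE\cdot e_\theta=-\sin\phi. \tag{11}$$

A *pattern* is a periodic coefficient $A$ on $\mathbb Z^2$ with the bounds (1). Its cell problem defines an effective matrix $\bar A$ and periodic vector functions $\chi,\tilde\chi$ such that
$$A\big(p+\nabla(\chi\cdot p)\big)=\bar Ap+\Delta^\perp(\tilde\chi\cdot p),\qquad p\in\mathbb R^2. \tag{12}$$

The next proof uses a dual singular function, in the manner of [3].

**Lemma 4.** Let $\lambda\in(0,1)$ be an exponent of a conical field $B$ whose values are effective matrices of patterns. Then $\beta_{\rm mid}(h)\ge ch^{\lambda-1}$ for small $h$, with $c$ depending on the patterns. If $B$ is scalar, the same holds for $\beta_{\rm nod}$.

**Proof.** Put the origin at a node nearest the centre of the square, and fill each sector with its pattern. If $B$ is scalar, use constant patterns, so that $a=b$.

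Let $w_\pm$ be $\varrho^{\pm\lambda}\Theta$ times a smooth cutoff in $\varrho$, equal to $1$ near the origin and supported in $|z|\le1/4$. The functions $s_\pm=-\operatorname{div}(B\partial w_\pm)$, computed off the origin, are bounded and vanish near it. Green's formula gives
$$\int(s_+w_--s_-w_+)=2\lambda\oint d\,\Theta^2\,\mathrm d\vartheta>0. \tag{13}$$

Let $\bar s_\pm$ denote means over the cells centred at the nodes. Let $\Phi_\pm(z)$ consist of the mean of $(B\partial w_\pm)_1$ on the left side of the cell of $z$ and the mean of $(B\partial w_\pm)_2$ on its lower side. Then
$$-\Delta_x\Phi_{\pm,1}-\Delta_y\Phi_{\pm,2}=\bar s_\pm.$$
This includes the cell of the origin, since the total singular flux vanishes by odd symmetry.

Using the correctors of each sector, define
$$w^h_\pm=w_\pm+h\chi(z/h)\cdot\partial w_\pm,\qquad \rho_\pm=A\nabla_hw^h_\pm-\Phi_\pm-\Delta^\perp\big(h\tilde\chi(z/h)\cdot\partial w_\pm\big).$$
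Here $w_\pm$ and $\partial w_\pm$ are given the value $0$ at the origin. Summation by parts gives
$$\langle A_hw^h_\pm-\bar s_\pm,v\rangle=\langle\rho_\pm,\nabla_hv\rangle. \tag{14}$$

Within $3h$ of the rays, $|\rho_\pm|\le C(|z|+h)^{\pm\lambda-1}$. Elsewhere, (12) and Taylor's formula give $|\rho_\pm|\le Ch|z|^{\pm\lambda-2}$. Summing these bounds,
$$\|\rho_+\|_h\to0,\qquad h^2\sum|\rho_-|\le Ch^{1-\lambda}.$$

Let $A_hu=\bar s_+$. Then $\|A_hu\|_h$ is bounded, and (14) gives $\|u-w_+^h\|_h\to0$. Also $w^h_\pm\to w_\pm$ in $L_2$, because $\lambda<1$. By (14) again,
$$\langle\bar s_+,w^h_-\rangle-\langle\bar s_-,u\rangle=\langle\rho_-,\nabla_hu\rangle\le Ch^{1-\lambda}\|\nabla_hu\|_\infty.$$
The left side tends to the positive number (13). ♯

Inside a sector, $\Theta$ is a positive multiple of $\cos\omega$, where $\mathrm d\omega/\mathrm d\vartheta=\lambda$ and $\tan\phi=d\tan\omega$. This makes exponents easy to check.

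**Four sectors** ([9], [13]). Take $B=KI$ in the first and third quadrants, and $B=K^{-1}I$ in the others. For $\lambda=\alpha_0$ we find $\phi(\pi/2)=\pi/4$ and $\phi(3\pi/4)=\pi/2$. Lemmas 3 and 4 now prove Theorem 2.

**Eight sectors.** Put $\theta_0=\frac\pi8-\frac12\arcsin\frac{k}{\sqrt2}$ and $\theta_1=\frac\pi4-\theta_0$. Then
$$\tan\theta_1=K\tan\theta_0,\qquad \alpha_1=\theta_0/\theta_1.$$
Let sector $j$ have bisector $\theta=j\pi/4$. Its half-opening is $\theta_1$ for odd $j$ and $\theta_0$ for even $j$. Define $B_*=\operatorname{diag}(a_*,b_*)$ by
$$(a_*,b_*)=(K,K),\ (K^{-1},K),\ (K^{-1},K^{-1}),\ (K,K^{-1})\quad\text{for } j\equiv1,2,3,4\pmod 4.$$

**Lemma 5.** The number $\alpha_1$ is an exponent of $B_*$, and $\alpha_1<\alpha_0$. The function $\psi=\varrho^{-\alpha_1}\Theta$ satisfies
$$(a-a_*)\,\partial_x\psi\ge0,\qquad(b-b_*)\,\partial_y\psi\ge0\qquad\text{for all }a,b\in[K^{-1},K]. \tag{15}$$

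**Proof.** In each sector, $\varrho$ and $\vartheta$ are polar coordinates of $(x/\sqrt{a_*},y/\sqrt{b_*})$, up to a factor and an additive constant. In these coordinates every sector has half-opening $\theta_1$. For $\lambda=\alpha_1$, the phase $\omega$ therefore gains $\theta_0$ in each half-sector.

Starting from $\phi=0$, we reach $\phi=\theta_1$ at the end of sector 1. At the end of sector 2 we reach $\phi=\theta_1+2\theta_0=\pi/2-\theta_1$. Sector 3 then starts with $\omega=\pi/2-\theta_0$, so $\phi=\pi/2$ on its bisector. Thus $\alpha_1$ is an exponent.

In sector $j$, write the stretched polar angle as $j\pi/4+t$, with $|t|\le\theta_1$. The calculation above and symmetry give $\omega=(j-1)\pi/4+\alpha_1t$. The gradient of $-\psi$ in the stretched coordinates has argument
$$j\pi/4+t+\omega=(2j-1)\pi/4+(1+\alpha_1)t.$$
Since $(1+\alpha_1)\theta_1=\pi/4$, this vector lies in the closed $j$th quadrant, counted modulo 4. Stretching preserves the signs of its components, and (15) follows.

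For $0<\lambda<1$, the ratio $\tan(\lambda t)/\tan t$ decreases strictly on $(0,\pi/2)$. Hence $\tan(\alpha_1\pi/4)<\tan\theta_0/\tan\theta_1=1/K$, that is, $\alpha_1<\alpha_0$. ♯

We now improve on $B_*$. For a prescribed gradient, a composite can imitate a vertical conductance slightly larger than $K$. The construction is a staircase laminate, a device taken from [7] and [5].

Let $\mathcal G$ be the closure of the set of effective matrices of measurable $\mathbb Z^2$-periodic fields $\operatorname{diag}(a,b)$ on $\mathbb R^2$ with the bounds (1). We use two standard facts.

- Every element of $\mathcal G$ is a limit of effective matrices of patterns. Indeed, effective matrices are continuous under mollification of the field, and the five-point cell problem converges for smooth fields.
- The set $\mathcal G$ is closed under lamination, by the lamination formula and the local representation of the $G$-closure ([1], [14]).

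Call $(E,D)$ *attainable* if $D=BE$ for some $B\in\mathcal G$. The second fact implies that the midpoint of two attainable pairs is attainable whenever
$$(E'-E'')\cdot(D'-D'')=0. \tag{16}$$
Indeed, one takes layers whose normal is parallel to $E'-E''$ and orthogonal to $D'-D''$.

**Lemma 6.** Let $\gamma=k/(2\sqrt K)$, $n=\lceil2/\gamma\rceil$ and $\eta=8^{-n}\gamma$. If $0<E_2\le E_1$, there is $B\in\mathcal G$ with $BE=\operatorname{diag}(1,K+\eta)E$.

**Proof.** Write $[x,y,s,f]$ for the pair $E=(x,s)$, $D=(y,Ks+f)$. The pair $[x,y,s,0]$ is attainable whenever $y/x\in[K^{-1},K]$.

Suppose that $[1,1,s,f]$ is attainable, with $0\le f\le\gamma$. Put $t=\sqrt{\gamma(K\gamma-f/8)}\le k/2$. Take midpoints successively with the attainable pairs
$$[1,1+2t,s,0],\qquad[1-2t,1+t,s,0],\qquad[1+t,1-t,s+2\gamma,0].$$
Condition (16) holds each time, and the results are
$$[1,1+t,s,f/2],\qquad[1-t,1+t,s,f/4],\qquad[1,1,s+\gamma,f/8].$$

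By homogeneity, let $E=(1,s)$ with $0<s\le1$. The pair $[1,1,s-n\gamma,\gamma s]$ is attained by a diagonal matrix, since $s-n\gamma\le-1$ and $\gamma\le K-K^{-1}$. After $n$ repetitions we reach $[1,1,s,\eta s]$. ♯

**Proposition 1.** With $\eta$ as in Lemma 6, $\alpha\le\alpha_1-c\eta^2$. The constant $c>0$ is uniform for $1<K\le2$.

**Proof.** The solution of (10) for $B_*$ leaves sector 1 at $(\theta,\phi)=(\pi/2-\theta_0,\theta_1)$. At this point, with $t=\tan\theta_0$,
$$H(\operatorname{diag}(a,b))=\frac{\cos^2\theta_1}{\cos^2\theta_0}\cdot\frac{ab+K^2t^2}{a+bt^2}.$$
For $b=K$, the last fraction equals $K$ for every $a$. For $(a,b)=(1,K+\eta)$ it equals
$$K+\frac{\eta(1-Kt^2)}{1+(K+\eta)t^2}\ge K+c\eta,$$
because $Kt^2=\tan\theta_0\tan\theta_1<\tan(\pi/8)$.

For this last matrix, the vector $E$ in (11) is a positive multiple of
$$\big((K+\eta)\sin\theta_0\cos\theta_1+\cos\theta_0\sin\theta_1,\ \cos(\pi/4)\big).$$
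Thus $0<E_2\le E_1$. By Lemma 6 and (11), an element of $\mathcal G$ has the same value of $H$. By approximation, some effective matrix $B^\sharp$ of a pattern satisfies $H(B^\sharp)\ge H(KI)+c\eta$ at this point.

The functions $H$ are uniformly Lipschitz in $(\theta,\phi)$. So the inequality persists, with a smaller $c$, within distance $c\eta$ of the point. Replace $B_*$ by $B^\sharp$ on the last part of sector 1, of angle $c'\eta$ with $c'$ small, and make the reflected replacements. The reflected matrices belong to the reflected patterns.

For $\lambda=\alpha_1$, the new solution of (10) leaves the inserted sector at least $c\eta^2$ above the old one. Gronwall's inequality gives $\phi(3\pi/4)\ge\pi/2+c\eta^2$. This end value is Lipschitz in $\lambda\in[0,1]$ and vanishes at $\lambda=0$. The new field therefore has an exponent in $(0,\alpha_1-c\eta^2]$, and Lemma 4 applies. ♯

This completes the proof of (4). Since $\eta\ge e^{-C/k}$ for small $k$, it also proves the left inequality in (5).

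## 5 Small contrast

The signs in (15) show that a coefficient can improve on $B_*$ only where a component of the gradient has the opposite sign. We prove that this set is exponentially small whenever it matters.

In this section $k$ is small and constants are absolute. Let $\mathcal Lu=0$ on $Q_{4r}$, with $r$ large. Write $\|\cdot\|_{q,r}$ for the averaged $l_q$ norm on $Q_r$. Let $p(r)$ be the mean of $\nabla u$ on $Q_{4r}$, and put
$$\Gamma(r)=\|\nabla u-p(r)\|_{2,4r},\qquad S(r)=|p(r)|+\Gamma(r).$$

The next lemma is a form of Meyers' perturbation argument [11].

**Lemma 7.** On $Q_{2r}$ we have $\nabla u=p(r)+F_0+F_1$, where
$$|F_0|+r|\nabla F_0|\le C\big(\Gamma(r)+kS(r)\big),\qquad \|F_1\|_{q,2r}\le Cqk\,S(r)\quad(2\le q\le c/k).$$

**Proof.** Let $\Pi$ be the orthogonal projection of $l_2(\mathbb Z^2)^2$ onto the closure of the gradients of finitely supported functions. It is a discrete Calderón–Zygmund operator, of weak type $(1,1)$ (see, e.g., [2]). Interpolation and duality give $\|\Pi\|_{l_q\to l_q}\le Cq$ for $q\ge2$.

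For $3r\le t\le4r$, put $F^t=-\Pi(1_{Q_t}(A-I)\nabla u)$. The field $\nabla u-F^t$ has zero discrete curl and divergence in $Q_{t-1}$. Its components are therefore harmonic for the ordinary lattice Laplacian in $Q_{t-2}$. Its $l_2(Q_t)$ norm is at most $CrS(r)$.

Let $f(t)=r^{-2/q}\|\nabla u\|_{l_q(Q_t)}$. Interior estimates for harmonic functions give
$$f(t')\le Cqk\,f(t)+\frac{CrS(r)}{t-t'},\qquad t'<t.$$
When $Cqk\le1/4$, iteration along $t_j=4r-2^{-j}r$ yields $f(3r)\le CS(r)$.

Take $F_1=F^{3r}$. The remainder $F_0$ is harmonic in $Q_{3r-2}$, and $\|F_0\|_{2,3r}\le C(\Gamma+kS)$. Interior estimates give the stated bound for $F_0$. ♯

We next define eight functionals, indexed by
$$\mathcal D=\{(\pm1,\pm1),\ (\pm\tfrac54,0),\ (0,\pm\tfrac54)\}.$$

- For $v\in\mathcal D$ on an axis, let $B_v=I$, $\lambda_v=1$ and $\psi_v=v\cdot z/(2\pi|z|^2)$.
- For $v=(1,1)$, let $B_v=B_*$, $\lambda_v=\alpha_1$ and $\psi_v=\psi/(\sqrt2\pi)$. The other diagonal cases are obtained by reflection in the axes.

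Let $\Psi_v$ be homogeneous of degree $-\lambda_v$, with $\partial^\perp\Psi_v=B_v\partial\psi_v$. Set
$$\ell_v(r)=-r^{\lambda_v-1}\sum_z\nabla u\cdot\big(\psi_vA\,\partial\zeta_r-\Psi_v\,\partial^\perp\zeta_r\big).$$

As $k\to0$, the functions $\psi_v$ and $\Psi_v$ tend uniformly on annuli to $v\cdot e_r/(2\pi|z|)$ and $v\cdot e_\theta/(2\pi|z|)$. For these limits and a constant gradient $p$, each of the two corresponding integrals equals $v\cdot p/2$. Hence, given $\varepsilon>0$, for small $k$ and large $r$,
$$|\ell_v(r)-v\cdot p(r)|\le C\Gamma(r)+\varepsilon|p(r)|. \tag{17}$$

Now let $M\ge2$, let $\mathcal Lu=0$ on $Q_{4Mr}$, and put $Z=\zeta_{Mr}-\zeta_r\ge0$. Summation by parts gives
$$\sum\nabla u\cdot\big[A\nabla(Z\psi_v)-\Delta^\perp(Z\Psi_v)\big]=0.$$
Replace the differences in the bracket by derivatives. The error is $O_M(r^{-\lambda_v-1})$ at the $O_M(r)$ nodes near the rays and $O_M(r^{-\lambda_v-2})$ elsewhere. By the Cauchy–Schwarz inequality,
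$$\ell_v(r)=M^{1-\lambda_v}\ell_v(Mr)-r^{\lambda_v-1}\sum Z\,\nabla u\cdot(A-B_v)\partial\psi_v+O_M(r^{-1/2})S(Mr). \tag{18}$$

**Proposition 2.** For small $k$, estimate (6) holds for all coefficients with $\lambda=\alpha_1-e^{-c/k}$.

**Proof.** Define
$$V(r)=\max\Big\{\max_{v\in\mathcal D}\ell_v(r),\ \Gamma(r)/\varepsilon\Big\}.$$
For small $\varepsilon$, (17) gives $cS\le V\le CS/\varepsilon$. We choose first $M$, then $\varepsilon$, and finally take $k\le\varepsilon$ small and $r$ large. We claim that
$$V(r)\le M^{1-\alpha_1}\big(1+Ce^{-c/k}+Cr^{-1/2}\big)V(Mr). \tag{19}$$

Write $V'=V(Mr)$ and $p'=p(Mr)$. If $V'=0$, there is nothing to prove. Otherwise apply Lemma 7 at scale $Mr$. It gives
$$\Gamma(r)\le C(\varepsilon/M+Mk)V'.$$
Fix $M$ with $C/M\le1/2$. Then $\Gamma(r)\le\varepsilon V'$ for small $k$. Moreover, $|F_0|$ and $|p(r)-p'|$ are at most $C\varepsilon V'$.

If $V(r)\le V'$, the claim holds. Otherwise $V(r)=\ell_v(r)>V'$ for some $v$. Using (17) at both scales, we obtain
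$$v\cdot p'\ge(1-C\varepsilon)V',\qquad w\cdot p'\le(1+C\varepsilon)V'\quad(w\in\mathcal D). \tag{20}$$

*Case 1: $v$ is diagonal.* We treat $v=(1,1)$; the others differ only in signs. By (20), each component of $p'$ is at most $(\frac45+C\varepsilon)V'$, and hence each is at least $(\frac15-C\varepsilon)V'$. For small $\varepsilon$, both components of $p'+F_0$ are at least $V'/6$ on $Q_{2Mr}$.

The negative parts of $\nabla_xu$ and $\nabla_yu$ are therefore bounded by $|F_1|^q(V'/6)^{1-q}$. By Lemma 7, their means are at most $(Cqk)^qV'$. Taking $q=c'/k$ with $c'$ small bounds this by $e^{-c/k}V'$.

By (15), the positive parts contribute nonnegative terms to the sum in (18). Since $|\partial\psi_v|\le Cr^{-\alpha_1-1}$ on the support of $Z$, (19) follows.

*Case 2: $v$ is on an axis.* The components of $\partial\psi_v$ have absolute values $\frac5{8\pi}|\cos2\theta|\,|z|^{-2}$ and $\frac5{8\pi}|\sin2\theta|\,|z|^{-2}$. Each, summed against $Z$, gives $\frac5{2\pi}\log M+O(1/r)$.

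Also $|a-1|,|b-1|\le2k+O(k^2)$, and (20) gives $|p_1'|+|p_2'|\le(1+C\varepsilon)V'$. Hence (18) and Lemma 7 yield
$$\ell_v(r)\le\Big(1+\frac{5k}{\pi}\log M+C\varepsilon k+Cr^{-1/2}\Big)V'.$$
On the other hand,
$$M^{1-\alpha_1}=1+\frac{4\sqrt2\,k}{\pi}\log M+O(k^2).$$
Since $5<4\sqrt2$, (19) follows for small $\varepsilon$ and $k$.

Finally, iterate (19). The terms $r^{-1/2}$ are summable along a geometric sequence, so
$$V(r)\le CM^{j(1-\alpha_1+Ce^{-c/k})}V(M^jr)\qquad\text{whenever }4M^jr\le R.$$
The quantity $r^2V(r)^2$ is comparable to $I(4r)$. Together with the monotonicity of $I$, this gives (6), after decreasing $c$. ♯

Proposition 2 and Lemma 3 prove the right inequality in (5). The proof of Theorem 1 is complete.

## 5.1 Remark on Hölder continuity

Estimate (6) is Morrey's form of Hölder continuity. Both lower bounds for $\alpha$ were obtained from it, and by Lemma 3 it cannot hold uniformly with $\lambda>\alpha$. Theorem 1 therefore remains true if $\alpha$ is replaced by the supremum of the admissible $\lambda$ in (6). This is the best Hölder exponent for harmonic functions on $\mathbb Z^2$ with conductances of contrast $\kappa$.

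## 6 Numerical values and conclusions

Table 1 evaluates the formulas (3). On $0\le u\le1$, the three basic test diffusivities of [8] have contrasts $2$, $26$ and $26$. They are smooth, and we do not claim that they realize the worst case.

| $\kappa$ | $\kappa^{-1/2}$ | $\alpha_2$ | $\alpha_1$ | $\alpha_0$ |
|---|---|---|---|---|
| 2 | 0.707 | 0.725 | 0.732 | 0.784 |
| 4 | 0.500 | 0.519 | 0.535 | 0.590 |
| 26 | 0.196 | 0.205 | 0.227 | 0.247 |

Table 1: The midpoint exponent lies in $[\alpha_2,\alpha_1)$. The nodal exponent is $\alpha_0$.

We close with the consequences for the iteration of [8].

- Let $g=g(u)$ be nondecreasing, and let $\sigma$ stay within its bounds. An iterate with inner residual $\mathbf r$ solves $A(\mathbf u^{(\nu)})\mathbf u^{(\nu+1)}+\mathbf G(\mathbf u^{(\nu+1)})=\mathbf s+\mathbf r$. Summation by parts gives $\langle A_hu,\mathbf G(u)-\mathbf G(0)\rangle\ge0$. Theorem 2 therefore yields, uniformly in $\nu$,
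$$\|\nabla_h\mathbf u^{(\nu+1)}\|_\infty\le Ch^{\alpha_0-1}\|\mathbf s+\mathbf r-\mathbf G(\mathbf 0)\|_h.$$

- This power of $h$ cannot be improved. Take $g(u)=u$, the checkerboard example of Lemma 4, and $\mathbf s=A_hu+u$. The estimate is thus the sharp two-dimensional substitute for Property (II) in this class.

- Sampling $\sigma$ at midpoints improves the formal order of the scheme for smooth data. By (4), it makes the worst growth of $\beta$ larger by a positive power of $1/h$, at every contrast $\kappa>1$.

## References

[1] Allaire G.: Shape Optimization by the Homogenization Method, Springer, New York, 2002.

[2] Biskup M., Salvi M., Wolff T.: *A central limit theorem for the effective conductance: linear boundary data and small ellipticity contrasts*, Communications in Mathematical Physics, 328 (2014), 701–731.

[3] Blum H., Dobrowolski M.: *On finite element methods for elliptic equations on domains with corners*, Computing, 28 (1982), 53–63.

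[4] Braides A., Francfort G.A.: *Bounds on the effective behaviour of a square conducting lattice*, Proceedings of the Royal Society of London A, 460 (2004), 1755–1769.

[5] Conti S., Faraco D., Maggi F.: *A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions*, Archive for Rational Mechanics and Analysis, 175 (2005), 287–300.

[6] Delmotte T.: *Inégalité de Harnack elliptique sur les graphes*, Colloquium Mathematicum, 72 (1997), 19–37.

[7] Faraco D.: *Milton's conjecture on the regularity of solutions to isotropic equations*, Annales de l'Institut Henri Poincaré, Analyse Non Linéaire, 20 (2003), 889–909.

[8] Galligani E.: *Lagged diffusivity fixed point iteration for solving steady-state reaction diffusion problems*, International Journal of Computer Mathematics, 89 (2012), 998–1016.

[9] Kellogg R.B.: *On the Poisson equation with intersecting interfaces*, Applicable Analysis, 4 (1974), 101–129.

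[10] Meyer G.H.: *The numerical solution of quasilinear elliptic equations*, in: Numerical Solution of Systems of Nonlinear Algebraic Equations (G. Byrne, C.A. Hall eds.), Academic Press, New York, 1973, 27–61.

[11] Meyers N.G.: *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Annali della Scuola Normale Superiore di Pisa, 17 (1963), 189–206.

[12] Mezzadri F., Galligani E.: *A lagged diffusivity method for reaction-convection-diffusion equations with Dirichlet boundary conditions*, Applied Numerical Mathematics, 123 (2018), 300–319.

[13] Piccinini L.C., Spagnolo S.: *On the Hölder continuity of solutions of second order elliptic equations in two variables*, Annali della Scuola Normale Superiore di Pisa, 26 (1972), 391–402.

[14] Raitums U.: *On the local representation of G-closure*, Archive for Rational Mechanics and Analysis, 158 (2001), 213–234.

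[15] Ricciardi T.: *On planar Beltrami equations and Hölder regularity*, Annales Academiae Scientiarum Fennicae Mathematica, 33 (2008), 143–158.
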